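# A Cube-Root Law for Generalization of Neural Networks under Weight Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsai, Hsu, Chen and Yu bound the risk of a neural network under entrywise perturbation of one layer by an empirical surrogate loss plus a term that is logarithmic in the width. Their surrogate charges every example a product of weight norms. We determine the cost of replacing it by the exact robust loss. For norm-bounded ReLU networks of width $m$, uniform convergence then takes $m^{1/3}$ samples, up to factors polynomial in $\log m$ and the inverse margin, whenever at least two layers follow the perturbed one. Otherwise no power of the width is needed. In terms of the spectral complexity $A$, the sample size rises from about $A^2$ to $2^{\Theta(A)}$. The lower bound holds even when the surrogate's penalty is only a constant multiple of the margin. To prove it, we build networks that read their own weight perturbation as a probabilistically checkable proof.

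## 1 Introduction

The weights of a deployed network can be altered by quantization, memory faults or an attacker. One would like to check on a sample that the predictions survive such changes, and conclude that they will survive on new data. Tsai et al. [1] justify this inference for a particular check: subtract a product of weight norms $\Psi$ from each margin and count the examples that still have margin $\gamma$. Their generalization bound depends on the width only through a logarithm.

The penalty $\Psi$ ignores cancellations and inactive neurons, so the check rejects many robust examples. The natural improvement is a sharper certificate, ideally the true worst-case margin. This would be expensive to compute, but one might expect it to generalize equally well. We show that it does not, and we find the exact exponent of the loss. Our contributions are the following.

- We construct three-layer networks with small norms that agree on a set of $M$ inputs and are robust on any prescribed subset of them. Their width is $M^3\operatorname{polylog}M$ (Theorem 1).
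- We deduce that a network can be robust on all of $m^{1/3}/\operatorname{polylog}m$ training examples and non-robust on almost the whole population. The bound of [1] needs only $\operatorname{polylog}m$ examples for the same class. The failure persists if the training examples are checked at a larger radius (Theorem 2).
- We prove a matching upper bound for every depth and every position of the perturbed layer (Theorem 3).

## 2 Related Works

### 2.1 Generalization with Surrogate and Exact Losses

Without perturbations, weight norms control generalization with at most logarithmic dependence on the width [2, 3]. For input perturbations, Khim and Loh [4] and Yin et al. [5] extend such bounds through surrogate losses. The latter also prove a lower bound that grows with the input dimension, reflecting the Euclidean size of an $\ell_\infty$ attack. In our examples the input dimension is logarithmic, and the total effect of the attack is $O(\gamma)$.

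Upper bounds for the exact input-robust loss either contain powers of the width [6, 7] or use entrywise $\ell_1$ norms in place of the $(2,1)$ norms of [2], as in Xiao et al. [8]. The all-layer margin of Wei and Ma [9] is a Euclidean counterpart of weight robustness. Their bounds likewise use entrywise $\ell_1$ norms or an explicit width factor. Our results show that, for entrywise weight perturbations, a width factor is unavoidable under $(2,1)$ norms, even when both $(1,\infty)$ norms are also bounded.

### 2.2 Lower Bounds and Proof Systems

Montasser, Hanneke and Srebro [10] construct abstract classes whose input-robust loss is much richer than their standard loss. We obtain this phenomenon inside a natural class of networks, and Theorem 2(b) follows their argument.

Encoding clauses by ReLU units is standard in computational hardness results for verification; see [11] and, under random parameter noise, [12]. We use such an encoding for a statistical lower bound. The tool is a PCP of proximity [13, 14] of quasilinear length [15, 16]. Our upper bound uses Maurey's sampling method [18] and the empirical approximation of zonotopes [19].

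### 2.3 Comparison of Sample Sizes

The table concerns the class of Section 3.1, with layer $N$ of $L$ perturbed. It omits factors polynomial in $\log m$ and $1/\gamma$, at fixed depth.

| Empirical loss | Samples | Source |
|---|---|---|
| Surrogate | $O(1)$ | [1, Theorem 4] |
| Exact | $O(m^2)$ | parameter counting, as in [7] |
| Exact, $N\ge L-1$ | $O(1)$ | Theorem 3 |
| Exact, $N\le L-2$ | $\Theta(m^{1/3})$ | Theorems 2 and 3 |

We know of no earlier lower bound for this class that grows as a power of the width.

## 3 Main Results

Section 3.1 fixes the setting. Section 3.2 gives the construction, Section 3.3 derives the lower bound, and Section 3.4 gives the upper bound.

### 3.1 Notation and Preliminaries

**Notation.** For a matrix $V$, let $\|V\|_{\rm row}$ and $\|V\|_{\rm col}$ be the largest $\ell_1$ norms of a row and of a column. These are the two $(1,\infty)$ norms that [1] regularizes. We write $\|V\|_\sigma$ for the spectral norm, $\|V^T\|_{2,1}$ for the sum of the Euclidean norms of the rows, and $\|V\|_1=\sum_{i,j}|V_{ij}|$.

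**Preliminaries.** Let $\rho(t)=\max(t,0)$ and
$$f_W(x)=W^L\rho(\cdots\rho(W^1x)\cdots),\qquad L\ge2.$$
The output is a scalar and the labels are $y=\pm1$. This is the two-class model of [1] with output rows $\pm W^L/2$. All dimensions are at most $m\ge2$, and we pad with zeros when convenient.

Given $0<s_h\le b_h\le1$, let $\mathcal F$ consist of the networks satisfying, for every $h\in[L]$,
$$\|W^h\|_{\rm row}\le1,\quad \|W^h\|_{\rm col}\le1,\quad \|W^h\|_\sigma\le s_h,\quad \|(W^h)^T\|_{2,1}\le b_h.$$
Inputs lie in $\mathcal X=\{x:\|x\|_1\le1,\ \|x\|_2\le B\}$, where $B\le1$. The radius $\epsilon$ and the margin $\gamma$ lie in $(0,1]$. The spectral complexity is
$$A=\frac B\gamma\Big(\prod_h s_h\Big)\Big(\sum_h(b_h/s_h)^{2/3}\Big)^{3/2}\le\frac{L^{3/2}}\gamma.$$

Fix the perturbed layer $N$. The *exact robust margin* is
$$g_{W,\epsilon}(x,y)=\min_{\widehat W}\ yf_{\widehat W}(x),$$
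where $\widehat W$ is obtained by changing each entry of $W^N$ by at most $\epsilon$. As in [1], the perturbation may depend on the example. For a distribution on $\mathcal X\times\{\pm1\}$ and an i.i.d. sample of size $n$, put
$$R_\epsilon(W)=\mathbb P\{g_{W,\epsilon}(x,y)\le0\},\qquad \widehat R_{\epsilon,\gamma}(W)=\frac1n\sum_i\mathbf 1\{g_{W,\epsilon}(x_i,y_i)\le\gamma\}.$$

For $N<L$, the surrogate of [1] rests on the inequality $g_{W,\epsilon}\ge yf_W-\Psi_W$, where
$$\Psi_W(x)=\epsilon\|x\|_1\prod_{h<N}\|W^h\|_{\rm col}\prod_{h>N}\|W^h\|_{\rm row}.$$
Their Theorem 4 gives, with probability $1-\delta$ and for all $W\in\mathcal F$,
$$R_\epsilon(W)\le\frac1n\sum_i\mathbf 1\{y_if_W(x_i)-\Psi_W(x_i)\le\gamma\}+O\!\left(\frac{A\log n\log m+\sup\Psi/\gamma+\sqrt{\log(2/\delta)}}{\sqrt n}+\frac1{\gamma n^{3/2}}\right).\tag{1}$$
We ask what the second term must become when the first is replaced by $\widehat R_{\epsilon,\gamma}(W)$.

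### 3.2 Building Block: Networks with a Prescribed Robust Set

At a fixed input, the adversary controls each neuron of the perturbed layer separately.

**Lemma 1 (effect of a perturbation).** For every $z$, the set $\{\Delta z:\max_{i,j}|\Delta_{ij}|\le\epsilon\}$ is the $\ell_\infty$ ball of radius $\epsilon\|z\|_1$.

*Proof:* One inclusion is Hölder's inequality. For the other, take $\Delta=\epsilon u\operatorname{sgn}(z)^T$ with $\|u\|_\infty\le1$. ∎

**Theorem 1 (prescribed robust set).** Fix $L$ and $N\le L-2$. There is a constant $C=C(L)$ with the following property. Let $M\ge2$ be an integer, let $\kappa\ge1$, and put
$$k=8\lceil\log_2M\rceil,\qquad\epsilon=\frac1{32\kappa k^2}.$$
There are $\mathcal F$, $\mathcal X$ and $\gamma$ with
$$m\le CM^3k^C,\qquad 1/\gamma\le C\kappa k^{N+2},\qquad A\le C\kappa k,$$
and points $x^{(1)},\dots,x^{(M)}\in\mathcal X$ of dimension $3k$, such that every $S\subseteq[M]$ has a network $W_S\in\mathcal F$ satisfying:

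- (a) $f_{W_S}(x^{(j)})=4\gamma$ and $\Psi_{W_S}(x^{(j)})\le C\gamma$ for all $j$;
- (b) $g_{W_S,\epsilon}(x^{(j)},1)\le-4\gamma$ for $j\in S$;
- (c) $g_{W_S,\kappa\epsilon}(x^{(j)},1)\ge3\gamma$ for $j\notin S$.

*Proof:* See Appendix A.

Most neurons in the perturbed layer have zero incoming weights, so the adversary can write a string into them. The later layers read this string as a proof that the input belongs to $S$. The margin falls substantially only if the proof is accepted.

The norm constraints shape this verifier in two ways. The output row has bounded $\ell_1$ norm, so it can only average its tests. We therefore use a proof system in which a false proof fails a constant fraction of them. The $(2,1)$ constraint gives each of $T$ tests Euclidean norm about $1/T$. A row of constant $\ell_1$ norm achieves this by averaging $T^2$ copies of each proof bit. With $T=M\operatorname{polylog}M$ tests and $O(T)$ proof bits, the width is $O(T^3)$.

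### 3.3 Lower Bound on the Generalization Gap

**Theorem 2 (generalization gap for the exact loss).** Take the parameters of Theorem 1.

(a) Let the distribution be uniform on the examples $(x^{(j)},1)$. For every sample of size $n$, some $W\in\mathcal F$ has
$$\widehat R_{\kappa\epsilon,\gamma}(W)=0\qquad\text{and}\qquad R_\epsilon(W)\ge1-n/M.$$

(b) Let $M$ be even and $\mathcal H=\{W_S:|S|=M/2\}$. Consider any possibly randomized rule that selects a member of $\mathcal H$ from $n\le M/8$ examples. There is a distribution under which some member has robust risk zero, while the selected member has expected robust risk at least $9/32$.

*Proof:* For (a), let $S$ index the points missing from the sample.

For (b), choose a set $S^*$ of size $M/2$ uniformly, and let the distribution be uniform on the examples outside $S^*$. Then $R_\epsilon(W_{S^*})=0$. Given a sample with $r\le M/8$ distinct points, each unseen point is in the support with probability $(M/2-r)/(M-r)\ge3/8$. The selected set $S$ contains at least $3M/8$ unseen points. Its expected risk is therefore at least $\frac38\cdot\frac{3M}8\cdot\frac2M=\frac9{32}$, and some $S^*$ attains this average. ∎

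For constant $\kappa$ and any large width $m$, we may take $M=m^{1/3}/\operatorname{polylog}m$. Then $A=O(\log m)$, and both $1/\epsilon$ and $1/\gamma$ are polylogarithmic. At $n=M/\log m$, the error term in (1) is $m^{-1/6+o(1)}$, while the gap for the exact loss tends to one. The standard risk is zero throughout.

Part (a) also limits approximate certificates. Suppose a certificate is sound at radius $\epsilon$ and accepts every example that keeps margin $3\gamma$ at radius $\kappa\epsilon$. It accepts the whole training sample, but at most an $n/M$ fraction of the population. No such certificate can replace the surrogate in (1), even when $\kappa$ is polylogarithmic in $m$.

### 3.4 A Matching Generalization Bound

**Theorem 3 (upper bound for the exact loss).** There is an absolute constant $C$ for which the following holds. Put
$$\Gamma=\begin{cases}\min\{m^{1/3},\,2^{CA}\},&N\le L-2,\\ 1,&N\ge L-1.\end{cases}$$
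For every distribution on $\mathcal X\times\{\pm1\}$, with probability at least $1-\delta$, every $W\in\mathcal F$ satisfies
$$R_\epsilon(W)\le\widehat R_{\epsilon,\gamma}(W)+\sqrt{\frac{(L/\gamma)^C\,\Gamma\log m+\log(1/\delta)}{2n}}.$$

*Proof:* See Appendix B.

Both terms of the minimum are sharp. Theorem 2 with $\kappa=1$ shows that $\Gamma$ cannot be replaced by $m^{1/3-c}$ for any $c>0$, or by $2^{o(A)}$. This remains true with arbitrary polynomial factors in $\log m$ and $1/\gamma$.

The exponent comes from splitting the rows of $W^{N+1}$. At most $T$ rows have Euclidean norm above $1/T$. The others can be replaced by about $m/T^2$ sampled rows, uniformly over all perturbations. The two counts balance at $T=m^{1/3}$.

## 4 Conclusion

The looseness of the surrogate in [1] is necessary for its nearly width-free guarantee. Replacing it by the exact robust loss, or by a certificate that is tight up to a constant factor in the radius, forces a cube root of the width into the sample size. For the exact loss, this cost also suffices.

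Our lower bounds concern uniform convergence and selection from a given family. They do not prevent a learner from finding some other robust network. We treat a single perturbed layer, as in [1, Theorem 4], and we have not optimized the power of $L/\gamma$.

## Appendix A. Proof of Theorem 1

### A.1 Key Prerequisite

We use the following published result: [16, Corollary 8.4], building on [15], in the form stated in [17, Lemma 2.9].

**Fact (quasilinear PCPs of proximity).** Suppose membership in $S\subseteq\{0,1\}^k$ is decided by a Boolean circuit of size $s\ge k$. There is a randomized verifier that reads $O(1)$ bits of an input and of a proof of length $s\operatorname{polylog}s$, such that:

- every input in $S$ has a proof that is always accepted;
- every input at Hamming distance at least $k/8$ from $S$ is rejected with probability at least $1/2$, whatever the proof.

**Lemma 2 (clause form).** There are absolute constants $C_0$ and $\beta\in(0,1/8]$ with the following property. Let $k=8\lceil\log_2M\rceil$ and $S\subseteq\{0,1\}^k$ with $|S|\le M$. There is a formula with $T$ clauses of at most three literals, on at most $4T$ variables, such that $k\le T\le C_0Mk^{C_0}$ and:

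1. every word in $S$, assigned to the first $k$ variables, extends to a satisfying assignment;
2. every assignment whose first $k$ bits have distance at least $k/8$ from all words in $S$ violates at least $\beta T$ clauses.

*Proof:* For empty $S$, repeat two contradictory unit clauses $k$ times. Otherwise, $S$ has a circuit of size $O(Mk)$, so the Fact gives proof length $\ell=O(Mk^{O(1)})$.

Fixing the verifier's randomness gives a test that depends on $O(1)$ bits. Sample $C'(k+\ell)$ independent tests, with $C'$ a large constant. By Hoeffding's inequality and a union bound over the $2^{k+\ell}$ input–proof pairs, there is a sample in which every pair with a far input fails at least a quarter of the tests. Completeness is preserved.

Express each test by at least one and at most $O(1)$ clauses, with its own auxiliary variables. A failed test forces a violated clause. Discarding unused proof variables leaves at most $k+3T\le4T$ variables. ∎

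### A.2 The Three-Layer Network

We first take $L=3$ and $N=1$.

**Inputs.** By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}\le1/M$ fraction of $\{0,1\}^k$. Greedy selection therefore gives $M$ codewords at pairwise distance at least $k/4$. Identify them with $[M]$, and represent a codeword $\chi$ by
$$x(\chi)=\frac1{2k}\Big(\mathbf 1_k,\ \big(\mathbf 1\{\chi_i\ne c\}\big)_{i\in[k],\,c\in\{0,1\}}\Big)\in\mathbb R^{3k}.$$
Then $\|x(\chi)\|_1=1$ and $\|x(\chi)\|_2=B:=(2k)^{-1/2}$.

Fix a set $S$ of codewords and take its formula from Lemma 2. A literal is a pair $(j,c)$, asserting that variable $j$ equals $c$. Put
$$\theta=\frac1{8k^2}=4\kappa\epsilon,\qquad\alpha=\frac{\beta\epsilon}{2\theta}\le1,\qquad\omega=(28T)^2.$$

**First layer.** There are $3k$ *direct* neurons, one per input coordinate. The first $k$ read their coordinate with weight $1/(4k)$; call their activations $q_i$. The other $2k$ use weight $-1/(4k)$; call their activations $p_{i,c}$. At $x(\chi)$, the unperturbed pre-activations are $\theta$ and $-\theta\mathbf 1\{\chi_i\ne c\}$, respectively.

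All remaining neurons have zero incoming weights. They form blocks of size $\omega$: one for each of the two literals of every variable, and one extra block. Let $u_{j,c}$ and $\tau$ be the average activations of these blocks.

**Second and third layers.** Write
$$\nu_j=\rho(u_{j,0})-\rho(u_{j,0}-u_{j,1})=\min(u_{j,0},u_{j,1}),$$
where the equality uses nonnegativity. Define
$$P=\frac1T\sum_{\text{clauses }\mathsf C}\Big[\rho\Big(\tau-\sum_{(j,c)\in\mathsf C}u_{j,c}\Big)+\sum_{(j,c)\in\mathsf C}\nu_j\Big]+\frac1k\sum_{i=1}^k\Big[\nu_i+\sum_{c=0}^1\rho(\tau-p_{i,c}-u_{i,1-c})\Big],$$
$$F=\frac\alpha k\sum_{i=1}^k\rho(q_i)-\frac\beta k\sum_{i=1}^k\rho(\tau)+P.$$
Expand each $\nu_j$, and give every occurrence of $\rho$ its own second-layer neuron. Then $F=v^T\rho(Uz)$, where $z$ is the vector of first-layer activations. There are at most $7T$ neurons with output coefficient $\pm1/T$, and $6k$ others with coefficient at most $1/k$ in magnitude. Set
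$$W^2=\frac U{5k},\qquad W^3=\frac{v^T}{14},\qquad\gamma=\frac{\beta\epsilon}{560k}.$$
The network outputs $F/(70k)$. Thus $F=\alpha\theta=\beta\epsilon/2$ corresponds to output $4\gamma$.

### A.3 Norm Bounds

The width is at most $3k+(8T+1)\omega=O(T^3)$. The first matrix has row and column norms at most one, and we may take $s_1=1/(4k)$ and $b_1=1$.

Split $U=[U_{\rm dir},U_{\rm blk}]$ according to the two kinds of first-layer neurons.

- Each column of $U_{\rm dir}$ has one nonzero entry, equal to $\pm1$, and each row has at most one.
- Each row of $U_{\rm blk}$ has at most $4\omega$ nonzero entries, equal to $\pm1/\omega$. Its Euclidean norm is at most $2/\sqrt\omega=1/(14T)$.

There are at most $14T$ rows, so $\|U_{\rm blk}\|_\sigma\le\|U_{\rm blk}^T\|_{2,1}\le1$. Each row of $U$ reads at most four of the quantities $q_i,p_{i,c},u_{j,c},\tau$. Hence
$$\|U\|_{\rm row}\le4,\quad\|U\|_{\rm col}\le1,\quad\|U\|_\sigma\le2,\quad\|U^T\|_{2,1}\le3k+1.$$
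Also $\|v\|_1\le14$ and $\|v\|_2^2\le14/k$. The network therefore belongs to $\mathcal F$ with
$$s_2=2/(5k),\qquad b_2=1,\qquad s_3=b_3=k^{-1/2}.$$
These bounds do not depend on $S$.

We have $Bs_1s_2s_3=O(k^{-3})$, $b_h/s_h=O(k)$ and $\gamma=\Theta(\kappa^{-1}k^{-3})$. It follows that $A=O(\kappa k)$. Finally, $\Psi\le4\epsilon/(5k)=448\gamma/\beta$.

### A.4 Margin Bounds

**No perturbation.** Here $q_i=\theta$ and $p=u=\tau=0$. So $F=\alpha\theta$, which completes the proof of (a).

**Codewords in $S$.** Let $\pi$ be a satisfying assignment extending $\chi$. By Lemma 1, a perturbation of radius $\epsilon$ can produce
$$q_i=\theta,\qquad\tau=\epsilon,\qquad u_{j,c}=\epsilon\mathbf 1\{\pi_j=c\},\qquad p_{i,c}=\epsilon\mathbf 1\{\chi_i=c\}.$$
Every $\nu_j$ vanishes. Every clause contains a literal with $u_{j,c}=\epsilon$. For each $(i,c)$, one of $p_{i,c}$ and $u_{i,1-c}$ equals $\epsilon$. Thus $P=0$ and $F=\alpha\theta-\beta\epsilon=-\alpha\theta$. This proves (b).

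**Codewords outside $S$.** Consider any perturbation of radius $\kappa\epsilon=\theta/4$. By Lemma 1, $q_i\ge3\theta/4$, and $p_{i,c}=0$ whenever $c\ne\chi_i$. Choose $\pi_j$ to maximize $u_{j,c}$ over $c$, so that $u_{j,1-\pi_j}=\nu_j$.

All brackets in $P$ are nonnegative, and two kinds are at least $\tau$:

- If $\pi$ violates a clause, then $u_{j,c}=\nu_j$ for each of its literals. Its bracket is at least $\tau$, because $\rho(\tau-t)+t\ge\tau$ for all $t$.
- If $i\le k$ and $\pi_i\ne\chi_i$, the term $c=\pi_i$ shows that the $i$th bracket of the second sum is at least $\nu_i+\rho(\tau-\nu_i)\ge\tau$.

If $\pi$ disagrees with $\chi$ in at least $k/8$ places, then $P\ge\tau/8\ge\beta\tau$. Otherwise its first $k$ bits have distance at least $k/8$ from every word in $S$, and Lemma 2 gives $P\ge\beta\tau$. In both cases $F\ge3\alpha\theta/4$. This proves (c).

### A.5 Other Depths

Prepend $N-1$ layers equal to $I_{3k}/(4k)$. The inputs are nonnegative, so this multiplies every perturbed or unperturbed output by $(4k)^{1-N}$. The quantities $\Psi$ and $\prod_hs_h$ scale by the same factor, and each new ratio $b_h/s_h$ is at most $4k$. Rescale $\gamma$ accordingly.

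To append a layer, replace the output row $w$ by the two rows $w/2$ and $-w/2$, followed by the output row $(1/2,-1/2)$. This divides every output by four. The norm constraints still hold, with $s_h=b_h=1$ for the new layer. Do this $L-N-2$ times, dividing $\gamma$ by four each time. The bounds on $A$ and $\Psi/\gamma$ change by factors depending only on $L$. ∎

## Appendix B. Proof of Theorem 3

We show that $g_{W,\epsilon}$ can be recovered within $\gamma/2$, uniformly on $\mathcal X\times\{\pm1\}$, from $(L/\gamma)^C\Gamma\log m$ stored bits. The recovered function $\tilde g$ then satisfies
$$\mathbf 1\{g_{W,\epsilon}\le0\}\le\mathbf 1\{\tilde g\le\gamma/2\}\le\mathbf 1\{g_{W,\epsilon}\le\gamma\}.$$
Hoeffding's inequality for the middle term and a union bound over bit strings give the theorem.

Throughout, $1/\eta=\lceil C_1L/\gamma^2\rceil$ for a large absolute constant $C_1$. Errors of size $O(L\eta)$ or $O(\sqrt{L\eta})$ then total at most $\gamma/4$.

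### B.1 Uniform Sampling

**Lemma 3 (sampling).** Let $\psi$ be $\rho$ or the identity. Take finitely many $\lambda_i\ge0$, $c_i\in\mathbb R^r$ and $w_i\in\mathbb R^q$ with
$$\sum_i\lambda_i\le\Lambda,\qquad\|c_i\|_1\le1,\qquad\|w_i\|_1\le1,\qquad\|w_i\|_2\le\sigma.$$
For every integer $K\ge1$ there is a list of at most $K$ indices $i_s$ such that, for all $z$,
$$\Big\|\sum_i\lambda_ic_i\psi(\langle w_i,z\rangle)-\frac\Lambda K\sum_sc_{i_s}\psi(\langle w_{i_s},z\rangle)\Big\|_1\le\frac{4\Lambda(\sqrt r+\sigma\sqrt q)}{\sqrt K}\|z\|_\infty.$$

*Proof:* By adding a zero term and rescaling, assume $\sum_i\lambda_i=\Lambda=1$ and $\|z\|_\infty\le1$. Draw $K$ indices independently from $\lambda$. By symmetrization, the expected supremum of the error is at most
$$\frac2K\,\mathbb E\sup_{\|\xi\|_\infty,\|z\|_\infty\le1}\ \sum_s\varsigma_s\langle c_{i_s},\xi\rangle\,\psi(\langle w_{i_s},z\rangle),$$
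where the $\varsigma_s$ are independent signs. Both factors lie in $[-1,1]$. Write $ab=\frac14(a+b)^2-\frac14(a-b)^2$, and note that $t^2/4$ is 1-Lipschitz on $[-2,2]$. The contraction inequality, applied to this function and then to $\psi$, bounds the display by
$$\frac4K\Big(\mathbb E\Big\|\sum_s\varsigma_sc_{i_s}\Big\|_1+\mathbb E\Big\|\sum_s\varsigma_sw_{i_s}\Big\|_1\Big)\le\frac4K\big(\sqrt{rK}+\sigma\sqrt{qK}\big).\qquad∎$$

We repeatedly use the following special case, with one term per matrix entry and $\psi$ the identity.

**Entry sampling.** Suppose $V$ has $O(d)$ rows and columns and $\|V\|_1\le4$. There is a matrix $\widetilde V$ with $\|\widetilde V\|_1\le4$, specified by $O(d/\eta^2)$ positions and signs, such that $\|(V-\widetilde V)z\|_1=O(\eta)\|z\|_\infty$ for all $z$.

### B.2 The Layers up to the Perturbation

Let $z^h$ be the unperturbed activations, with $z^0=x$. Put $a(x)=W^Nz^{N-1}$ and $t(x)=\epsilon\|z^{N-1}\|_1$. For $N<L$, let $H(z)=W^L\rho(\cdots\rho(W^{N+1}z))$ be the rest of the network. Lemma 1 gives
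$$g_{W,\epsilon}(x,y)=G_y(a(x),t(x)),\qquad G_y(a,t)=\min_{\|u\|_\infty\le1}yH(\rho(a+tu)).$$
For $N=L$, the same identity holds with $G_y(a,t)=ya-t$. By the row constraints, $G_y$ is 1-Lipschitz in $a$ for the $\ell_\infty$ norm, and 1-Lipschitz in $t$.

**Storing $a$.** Round the entries of $W^1,\dots,W^N$ toward zero to multiples of $\eta$. Each matrix has Frobenius norm at most one, so it retains at most $\eta^{-2}$ nonzero entries. Store these.

The column constraints keep all original and rounded activations in the $\ell_1$ unit ball. At each layer,
$$\|Wz-\widetilde W\tilde z\|_\infty\le\|z-\tilde z\|_\infty+\eta\|\tilde z\|_1.$$
The rounded network therefore computes $\tilde a(x)$ with $\|a-\tilde a\|_\infty\le L\eta$. This vector is supported on the set $J$ of nonzero rows of $\widetilde W^N$. The $(2,1)$ constraint gives $|J|\le1/\eta$. We also have $\|z^h-\tilde z^h\|_2\le\sqrt{2L\eta}$ for $h<N$, since $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$.

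**Storing $t$.** For $N=1$ there is nothing to store. Otherwise,
$$\|z^{N-1}\|_1=\sum_i\lambda_i\rho(\langle\bar w_i,z^{N-2}\rangle),$$
where the $\bar w_i$ are the nonzero rows of $W^{N-1}$ scaled to Euclidean length one, and $\sum_i\lambda_i\le1$.

Sample $K=1/\eta$ terms, adding a zero term as before. Symmetrization, contraction and the bound $\mathbb E\|\sum_s\varsigma_s\bar w_{i_s}\|_2\le\sqrt K$ give a sample with error $O(\sqrt\eta)$ uniformly on the Euclidean unit ball. Evaluating at $\tilde z^{N-2}$ costs a further $\sqrt{2L\eta}$. Rounding the sampled vectors toward zero to multiples of $\eta$ costs at most $\eta\|\tilde z^{N-2}\|_1\le\eta$, and leaves at most $\eta^{-2}$ entries in each. After multiplying by $\epsilon$ and clipping, we obtain $\tilde t(x)\in[0,1]$ with $|t-\tilde t|=O(\sqrt{L\eta})$.

So far we have stored $(L/\eta)^{O(1)}\log m$ bits. This settles $N=L$.

**Reduction to the later layers.** For $N<L$, define
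$$\Phi_y(p,t)=\min_{u\in[0,t]^{J^c}}yH(p,u),\qquad p\in[0,2]^J,\quad t\in[0,1].$$
Since $\tilde a$ vanishes outside $J$,
$$G_y(\tilde a,\tilde t)=\min\big\{\Phi_y(p,\tilde t):\ \rho(\tilde a_j-\tilde t)\le p_j\le\rho(\tilde a_j+\tilde t)\text{ for }j\in J\big\}.$$
It therefore suffices to approximate $\Phi_y$ uniformly. When $N=L-1$,
$$\Phi_y(p,t)=y\sum_{j\in J}W^L_jp_j-t\sum_{j\notin J}\rho(-yW^L_j).$$
Storing $|J|+2$ numbers to precision $\eta^2$ settles this case. From now on, $N\le L-2$.

### B.3 The Cube-Root Bound

Put $r=\lceil m^{1/3}\rceil/\eta$. We only need $H$ on $[0,2]^m$, where all its hidden activations lie in $[0,2]$.

**Step 1: layers $N+2,\dots,L$ are effectively narrow.** For $z\in[0,2]^m$, the vector $z'=\rho(W^{N+1}z)$ satisfies $\|z'\|_1\le\|z\|_2\le2\sqrt m$, by the $(2,1)$ constraint. Since $\|z'\|_\infty\le2$, we get $\|z'\|_2\le2m^{1/4}$. The spectral constraints give the same bound for all later activations.

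In the hidden layers $h\ge N+2$, delete every neuron whose row has Euclidean norm at most $\eta m^{-1/4}$, working from the last layer backward. Each layer changes the output by at most $2\eta$ and retains at most $m^{1/4}/\eta\le r$ neurons. We keep the notation $W^h$ for the reduced matrices.

**Step 2: store the layers after $N+2$.** Let $\mu^L=1$ and $\mu^h=|W^{h+1}|^T\mu^{h+1}$ for $N+2\le h<L$, with entrywise absolute values. The row constraints give $\|\mu^h\|_1\le1$. Round the entries of $\mu^h$ up to positive multiples of $1/m$, and store them as a diagonal matrix $D_h$. Its trace is at most two, so $\|D_hW^h\|_1\le2$.

Let $\bar\rho=\min(\rho,2)$. Define $T_L(e)=e$ and $T_h(e)=T_{h+1}(W^{h+1}\bar\rho(e))$. Backward induction gives
$$|T_h(e)-T_h(e')|\le\langle\mu^h,|e-e'|\rangle\le\|D_h(e-e')\|_1.\tag{2}$$
For each $h>N+2$, apply entry sampling to $D_hW^h$, and replace $W^h$ by $D_h^{-1}$ times the result. Make these replacements in increasing order of $h$. At each replacement the incoming activations lie in $[0,2]$, because of $\bar\rho$, and the later matrices are still unchanged. By (2), each replacement costs $O(\eta)$.

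Thus $E(v)=T_{N+2}(D_{N+2}^{-1}v)$ is 1-Lipschitz for the $\ell_1$ norm, and we have stored an approximation to it with error $O(L\eta)$ at every $v$. Clipping has no effect on the reduced network when $z\in[0,2]^m$, so
$$H(z)=E\big(V\rho(W^{N+1}z)\big)+O(L\eta),\qquad V=D_{N+2}W^{N+2}.$$
Here $V$ has at most $r$ rows and $\|V\|_1\le2$.

**Step 3: sample the neurons of layer $N+1$.** Write
$$V\rho(W^{N+1}z)=\sum_i\lambda_ic_i\rho(\langle w_i,z\rangle),$$
where $w_i$ is row $i$ of $W^{N+1}$, $\lambda_ic_i$ is column $i$ of $V$, and $\lambda_i$ is the $\ell_1$ norm of that column.

Keep the at most $m^{1/3}$ terms with $\|w_i\|_2>m^{-1/3}$. Apply Lemma 3 to the others with $\Lambda=2$ and $K=r/\eta^2$. Since $\sigma\sqrt q=m^{1/6}\le\sqrt r$, the error is $O(\eta)$. The result has the form $V'\rho(W'z)$, where $\|V'\|_1\le4$ and $W'$ consists of at most $r_1=2r/\eta^2$ rows of $W^{N+1}$, possibly repeated.

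Apply entry sampling to $V'$, at a further cost of $O(\eta)$, and store the result. Factor it as $Y\operatorname{diag}(\lambda')$, where $\lambda'$ lists its column $\ell_1$ norms and the columns of $Y$ have $\ell_1$ norm zero or one. Put $Q=\operatorname{diag}(\lambda')W'$ and $E'(v)=E(Y\rho(v))$. By positive homogeneity,
$$H(z)=E'(Qz)+O(L\eta).$$
The function $E'$ is 1-Lipschitz for the $\ell_1$ norm and has a stored uniform approximation. The matrix $Q$ has at most $r_1$ rows, and $\|Q\|_1\le4$.

**Step 4: sample the adversary's coordinates.** Split $Q=[Q_J,Q_0]$ into the columns inside and outside $J$. The minimum defining $\Phi_y$ now depends on $Q_0$ only through the zonotope $Z=Q_0[0,1]^{J^c}$. Its support function is
$$\max_{v\in Z}\langle v,\xi\rangle=\sum_{j\notin J}\rho(\langle Q_{:,j},\xi\rangle).$$
Apply Lemma 3 to this scalar sum, with the columns normalized in $\ell_1$, $\Lambda=4$, $\sigma=1$ and $K=r_1/\eta^2$. We obtain a matrix $Q_1$ with $K$ columns, some possibly zero, and $\|Q_1\|_1\le4$. The support functions of $Z$ and $Q_1[0,1]^K$ differ by $O(\eta)$ on the $\ell_\infty$ unit ball.

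Both sets are compact and convex, so their Hausdorff distance in $\ell_1$ is $O(\eta)$. Since $E'$ is 1-Lipschitz and $t\le1$,
$$\Phi_y(p,t)=\min_{u\in[0,t]^K}yE'(Q_Jp+Q_1u)+O(L\eta).$$
Finally, apply entry sampling to $[Q_J,Q_1]/2$, which has $O(r_1/\eta^2)$ rows and columns, and store the result. Substitute twice this matrix for $[Q_J,Q_1]$, and then substitute the stored approximation for $E'$. The total error remains $O(L\eta)$.

These four steps store $O(Lr\eta^{-6})$ integers of $O(\log(m/\eta))$ bits each. The total is $(L/\gamma)^{O(1)}m^{1/3}\log m$ bits.

### B.4 The Bound in Terms of Spectral Complexity

We give a second encoding, which again uses $\tilde a$ and $\tilde t$. Let $s_*=\prod_{h>N}s_h$. The function $G_y(\cdot,t)$ is $s_*$-Lipschitz for the Euclidean norm and 1-Lipschitz for the $\ell_\infty$ norm. It is therefore 1-Lipschitz for
$$\|v\|_\diamond=\inf_{v=v_1+v_2}\big(\|v_1\|_\infty+s_*\|v_2\|_2\big).$$

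The sum of the singular values of $W^N$ is at most $\|(W^N)^T\|_{2,1}\le b_N$. Hence $(s_*/\gamma)\,a(\mathcal X)$ lies in an ellipsoid whose semi-axes $\sigma_i$ satisfy
$$\sum_i\sigma_i\le\frac{Bb_N}\gamma\prod_{h\ne N}s_h\le A.$$
Let $\varrho=1/32$. Dropping the axes with $\sigma_i\le\varrho$ moves each point by at most $\varrho$. By comparing volumes, the remaining ellipsoid has a $\varrho$-net of size at most
$$\prod_{\sigma_i>\varrho}(3\sigma_i/\varrho)\le e^{3A/\varrho}.$$
Choose a point of $(s_*/\gamma)\,a(\mathcal X)$ from each of the resulting $2\varrho$-balls that meets this set. This gives $\mathcal N\subseteq\mathcal X$ of size at most $e^{96A}$, such that every $x\in\mathcal X$ has some $x'\in\mathcal N$ with $s_*\|a(x)-a(x')\|_2\le\gamma/8$.

Consider the function
$$\min_{x'\in\mathcal N,\ t'\in\{0,\eta,\dots,1\}}\Big[G_y(a(x'),t')+\|a(x)-a(x')\|_\diamond+|t(x)-t'|\Big].$$
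By the Lipschitz bounds, it lies between $g_{W,\epsilon}(x,y)$ and $g_{W,\epsilon}(x,y)+\gamma/4+2\eta$.

Store the values $G_y(a(x'),t')\in[-2,2]$ and the vectors $\tilde a(x')\in[-1,1]^J$ to precision $\eta$. Substituting these, together with $\tilde a(x)$ and $\tilde t(x)$, changes the minimum by $O(\sqrt{L\eta})$. The total error is at most $\gamma/2$, and the encoding uses $(L/\gamma)^{O(1)}2^{O(A)}\log m$ bits. Taking the shorter of the two encodings proves Theorem 3. ∎
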